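# VELOCITY FEEDBACK STABILIZES AND ACCELERATES UNDERDAMPED LANGEVIN DYNAMICS IN DISTRIBUTIONAL MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum accelerates log-concave sampling, yet it destabilizes Langevin descent–ascent when the players are strongly coupled. We show that the velocities themselves remove this obstruction. Each player responds to the current strategies extrapolated along their time derivative, which for underdamped dynamics is an explicit particle average. We treat convex–concave games that depend on the laws through smooth Hilbert-valued features. If the Gibbs responses are log-concave and the equilibrium satisfies Talagrand's inequality with constant $\alpha$, the resulting dynamics converge globally in relative entropy at rate $\sqrt\alpha/8$, at every coupling strength. The order $\sqrt\alpha$ and the threshold on the extrapolation horizon are both sharp. We also prove global exponential convergence without log-concavity. For bilinear coupling, the rate has the order of the hypocoercive rate of a single frozen sampler. For bounded features, it loses only a factor quadratic in the coupling. Finally, for log-concave bilinear games, we give a particle scheme whose step size and contraction rate do not depend on the coupling.

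## 1 Introduction

Underdamped Langevin dynamics sample a log-concave law with log-Sobolev constant $\alpha$ at a rate of order $\sqrt\alpha$, whereas overdamped dynamics have rate of order $\alpha$ (Lu, 2026). This acceleration extends to displacement-convex mean-field minimization (Monmarché, 2026).

Games appear to behave differently. Anonymous (2026) proved that direct underdamped descent–ascent for a Gaussian bilinear game is exponentially stable exactly when the friction is large relative to the coupling. Such friction destroys the acceleration (Prop. 1 below). For general games, even the overdamped limit can oscillate (Mourrat & Pillaud-Vivien, 2026). The remedy of Anonymous (2026) is to freeze the strategies and restart the samplers, which takes $O(1/\varepsilon)$ sampling runs to reach error $\varepsilon$. This leaves a basic question:

*Can two underdamped samplers evolve simultaneously, under arbitrarily strong coupling, and reach equilibrium as fast as one of them samples a fixed target?*

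We show that they can when the responses are log-concave or the coupling is bilinear. For bounded nonlinear couplings, they can up to a polynomial factor. The only change is to evaluate the interaction at $m+\theta\dot m$ instead of $m$, where $m$ collects the players' feature means. For pairwise payoffs this adds a gyroscopic force, which does no net work.

Our contributions are the following.

- For log-concave responses, we prove global convergence at rate $\sqrt\alpha/8$, independently of the coupling (Thm. 1). Every horizon $\theta>1/\gamma$ stabilizes all these games, where $\gamma$ is the friction. No horizon $\theta<1/\gamma$ does (Prop. 1).
- We prove a hypocoercive inequality for potentials that may vary arbitrarily fast in time (Lemma 4). It gives global convergence without log-concavity, at a coupling-independent rate for bilinear coupling (Thm. 2) and at a rate linear in the log-Sobolev constant for bounded features (Thm. 3).
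- For log-concave bilinear games, we prove a uniform-in-time bound for a finite-particle, discrete-time scheme (Thm. 4).

## 2 Related work

**Langevin dynamics for minimax optimization.** Overdamped descent–ascent is locally stable (Seo et al., 2026; Wang & Chizat, 2026). It converges globally, at the unaccelerated rate, for strongly convex–concave payoffs (Cai et al., 2025). Global results for general payoffs use separated timescales (Lu, 2023), or anchoring and averaging over the past (Kim et al., 2024). The exponentially averaged dynamics of Lu & Monmarché (2025) treat the players symmetrically, with a guaranteed rate that is cubic in a small log-Sobolev constant. We know of no earlier accelerated rate for distributional games with arbitrary coupling.

**Accelerated sampling.** Cao et al. (2023) obtained the square-root rate in $L^2$, using the time-averaging method of Albritton et al. (2024). Lu (2026) obtained it in entropy with an optimal-transport corrector, and Li & Lu (2026) developed the associated kinetic evolution variational inequality. Our inequality (6) is a version of theirs, and we prove it for the forcing needed here. These works concern a fixed target. Our Lemma 4 handles a moving, nonconvex target without any bound on its speed.

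**Derivative action.** Velocity extrapolation in a bilinear coupling appears in Euclidean inertial primal–dual flows (Boţ & Nguyen, 2021; Zeng et al., 2023). Derivative action and passivity arguments are established tools for finite games (Shamma & Arslan, 2005; Fox & Shamma, 2013). Our projection is in the spirit of the extension theorem of Debrunner & Flor (1964).

## 3 Notation and problem setting

### 3.1 Notation

We write $D_{\rm KL}$, $\mathrm{FI}$ and $W_2$ for relative entropy, Fisher information and the 2-Wasserstein distance, and $\mathrm{Ent}(\pi)=\int\pi\log\pi$. The standard Gaussian velocity law is $g$. In a Hilbert space, $\mathbb B$ is the closed unit ball and $\mathrm{sat}$ is the projection onto it. Unless stated otherwise, $C$ denotes a universal constant.

A law $\pi$ satisfies $\mathrm{LSI}(\alpha)$ if $D_{\rm KL}(\cdot\mid\pi)\le \mathrm{FI}(\cdot\mid\pi)/(2\alpha)$. It satisfies $\mathrm T(\alpha)$ if $W_2^2(\cdot,\pi)\le(2/\alpha)D_{\rm KL}(\cdot\mid\pi)$. The first inequality implies the second. The second tensorizes and bounds the covariance by $\alpha^{-1}$ (see Otto & Villani, 2000).

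### 3.2 Problem setting

Given reference laws $\rho^0\propto e^{-U_x}$ on $\mathbb R^{d_x}$ and $\sigma^0\propto e^{-U_y}$ on $\mathbb R^{d_y}$, consider

$$\min_\rho\max_\sigma\ E(\rho,\sigma),\qquad E(\rho,\sigma):=L(\rho,\sigma)+D_{\rm KL}(\rho\mid\rho^0)-D_{\rm KL}(\sigma\mid\sigma^0).$$

The Nikaido–Isoda error is $\mathrm{NI}(\rho,\sigma)=\sup_{\bar\sigma}E(\rho,\bar\sigma)-\inf_{\bar\rho}E(\bar\rho,\sigma)$. A temperature $\tau$ reduces to this case on replacing $(L,\gamma,t)$ by $(L/\tau,\gamma/\sqrt\tau,\sqrt\tau\,t)$. One-player potentials may be absorbed into $U_x,U_y$. Put $z=(x,y)\in\mathbb R^d$, $\varrho=\rho\otimes\sigma$ and $U_0(z)=U_x(x)+U_y(y)$.

**Assumption 1** (Convexity–concavity in features)**.** *There is a map $\Phi(z)=(\Phi_x(x),\Phi_y(y))$ into a separable Hilbert space $\mathcal H=\mathcal H_x\oplus\mathcal H_y$ such that $L(\rho,\sigma)=\Psi(m(\varrho))$, where $m(\varrho)=\int\Phi\,d\varrho$. The function $\Psi$ is convex–concave on $\mathcal H$, and the monotone map $\mathsf A=(\nabla_1\Psi,-\nabla_2\Psi)$ is $\ell$-Lipschitz, with $\ell\ge1$.*

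Thus $\ell$ measures the coupling. For $p\in\mathcal H$, set $U_p=U_0+\langle p,\Phi\rangle$ and $\widehat\varrho_p\propto e^{-U_p}$. The pair of Gibbs responses to $\varrho$ is $\widehat\varrho_{\mathsf A(m(\varrho))}$. Let $\mathcal M=\{m(\varrho):\varrho\in\mathcal P_2\}$.

**Assumption 2** (Regularity)**.** *The maps $U_0,\Phi$ are $C^2$, with $\|\nabla^2U_0\|\le L_0$, $\|D\Phi\|\le b_1$ and $\|D^2\Phi\|\le b_2$. There is an equilibrium $\varrho^\star=\widehat\varrho_{p^\star}\in\mathcal P_2$, where $p^\star=\mathsf A(m^\star)$ and $m^\star=m(\varrho^\star)$.*

Bilinear coupling corresponds to $\Phi(z)=z$ and $\Psi(a,b)=a^\top Bb$. Sine and cosine features represent every pairwise payoff $L=\iint K\,d\rho\,d\sigma$ whose kernel is the Fourier transform of a finite measure with four absolute moments. This covers the bilinear, sine and sigmoid games of Anonymous (2026).

By the next lemma, proved in Sec. A, it suffices to control relative entropy.

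**Lemma 1** (Nikaido–Isoda error)**.** *If $\varrho^\star$ satisfies $\mathrm T(\alpha)$, then $\mathrm{NI}(\rho,\sigma)\le(1+\ell b_1^2/\alpha)^2D_{\rm KL}(\varrho\mid\varrho^\star)$.*

## 4 Acceleration by velocity feedback

### 4.1 The dynamics

An extrapolated feature mean may leave $\mathcal M$, and its potential may then be hard to sample. We therefore fix $\delta>0$, a number $R>|m^\star|$, and a closed convex set

$$\mathcal C\supseteq\mathsf A(\mathcal M)+\delta\mathbb B$$

of permitted coefficients. For $\zeta\in\mathcal H$, put $\beta=\delta/(R+|\zeta|)$. Define $\mathsf P(\zeta)=p$, where $(p,e)$ solves

$$p=\mathsf A(\zeta-e)-\beta e\in\mathcal C,\qquad\langle e,p'-p\rangle\le0\quad\text{for all }p'\in\mathcal C.\tag{1}$$

**Lemma 2** (Projected feedback)**.** *Problem (1) has a unique solution. The map $\mathsf P$ is Lipschitz on bounded sets, and $\mathsf P(\zeta)=\mathsf A(\zeta)$ whenever $\mathsf A(\zeta)\in\mathcal C$. For every $\zeta$,*

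$$\langle\mathsf P(\zeta)-p^\star,\ \zeta-m^\star\rangle\ge0.\tag{2}$$

The proof is in Sec. A. Problem (1) is deterministic and involves no sampling, although its cost depends on $\mathcal C$. If $\mathcal C=\mathcal H$, then $\mathsf P=\mathsf A$. If $\Psi(a,b)=\ell\langle a,b\rangle$ and $\mathcal C=r\mathbb B$, then $\mathsf P(\zeta)=(1+\beta s+s\mathsf A)^{-1}\mathsf A\zeta$, where $s\ge0$ solves $(1+\beta s)^2+\ell^2s^2=\max\{1,\ell^2|\zeta|^2/r^2\}$.

---

**Algorithm 1: Underdamped descent–ascent with velocity feedback**

**Input:** Friction $\gamma>0$, horizon $\theta\ge0$, damping switch $\omega\in\{0,1\}$, initial phase law $\mu_0$

**Run**, with $m_t=\mathbb E\Phi(Z_t)$ and $\dot m_t=\mathbb E[D\Phi(Z_t)V_t]$:

$$dZ_t=V_t\,dt,\qquad dV_t=\big(-\gamma V_t-\nabla U_{p_t}(Z_t)\big)dt+\sqrt{2\gamma}\,d\mathcal B_t,\tag{3}$$

$$p_t=\mathsf P(m_t+\theta\dot m_t)+\omega\,\mathrm{sat}(\theta\dot m_t/4).\tag{4}$$

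**Output:** $\mu_t=\mathrm{Law}(Z_t,V_t)$, with position marginal $\varrho_t$

---

The dynamics use only the current laws, and both players move on the same timescale. The choice $\theta=0$ gives the direct dynamics. The damping term in (4) is used only in Thm. 3.

Let $\mu^\star=\varrho^\star\otimes g$. Throughout, Asm. 1 and 2 hold, and $\mu_0$ is a product over the players with finite moments of all orders and $D_{\rm KL}(\mu_0\mid\mu^\star)<\infty$. Write

$$H_t=D_{\rm KL}(\mu_t\mid\mu^\star)=H^z_t+H^v_t,\qquad H_t^z=D_{\rm KL}(\varrho_t\mid\varrho^\star),\qquad I_t=\int\Big|\nabla_v\log\frac{\mu_t}{\mu^\star}\Big|^2d\mu_t,$$

$$q_t=p_t-p^\star,\qquad n_t=m_t-m^\star,\qquad F_p(\pi)=D_{\rm KL}(\pi\mid\varrho^\star)+\langle p-p^\star,m(\pi)-m^\star\rangle.$$

### 4.2 Convergence for log-concave responses

The following lemma holds for any input path. It is proved in Sec. B.

**Lemma 3** (Entropy and transport balances)**.** *Let $t\mapsto p_t$ be continuous in (3), with $\nabla^2U_{p_t}\succeq-\kappa$. Fix $\pi\in\mathcal P_2$ of finite entropy, and let $w_t=\frac12W_2^2(\varrho_t,\pi)$. Then $H$ is locally absolutely continuous and, in the sense of distributions,*

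$$\dot H=-\gamma I-\langle q,\dot m\rangle,\tag{5}$$

$$\ddot w+\gamma\dot w\le2H^v+F_{p}(\pi)-F_{p}(\varrho)+\kappa w.\tag{6}$$

The last term in (5) has no sign, and it causes the instability of the direct dynamics. For $\pi=\varrho^\star$, the right side of (6) contains $-\langle q,n\rangle$. Adding $\theta$ times (5) to (6) therefore produces $-\langle q,n+\theta\dot m\rangle$, which is nonpositive by (2) when $\omega=0$. The coupling then drops out of the estimate.

**Theorem 1** (Acceleration at every coupling)**.** *Suppose that $\varrho^\star$ satisfies $\mathrm T(\alpha)$ and that $\nabla^2U_p\succeq-\alpha/2$ for all $p\in\mathcal C$. Such a set $\mathcal C$ exists whenever all Gibbs responses are log-concave. If $\omega=0$ and $\theta\gamma>1$, then Alg. 1 has a unique global solution, and*

$$H_t\le\frac{\theta+\max\{1/\gamma,\,2\gamma/\alpha\}}{\theta-1/\gamma}\,e^{-\lambda t}H_0,\qquad\lambda=\min\Big\{\frac{2\gamma(\theta\gamma-1)}{\theta\gamma+1},\ \frac{\alpha}{2\alpha\theta+4\gamma}\Big\}.$$

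*In particular, $\gamma=\sqrt\alpha$ and $\theta=2/\sqrt\alpha$ give*

$$D_{\rm KL}(\mu_t\mid\mu^\star)\le4e^{-\sqrt\alpha\,t/8}\,D_{\rm KL}(\mu_0\mid\mu^\star).$$

These bounds do not involve $\ell,b_1,b_2,L_0$ or the dimension. The Gaussian game shows that they are sharp in two respects.

**Proposition 1** (Sharpness)**.** *Let $d_x=d_y=1$, $U_0=\alpha|z|^2/2$, $\Phi(z)=z$, $\Psi(a,b)=Bab$, $\mathcal C=\mathbb R^2$ and $\omega=0$. The means are exponentially stable if and only if*

$$\alpha\gamma^2>(1-\theta\gamma)B^2.$$

*Moreover, suppose $H_t=O(e^{-\lambda t})$ for every initial law. If $B=0$, then $\lambda\le2\sqrt\alpha$. If $\theta=0$, then $\lambda|B|\le4\alpha^{3/2}$, whatever the friction.*

Both proofs are in Sec. C.

**Remark 1.** At $\theta=0$, Prop. 1 recovers the equal-friction threshold of Anonymous (2026). For $\theta\gamma<1$, strong coupling still causes instability. For $|B|\gg\alpha$, velocity feedback improves on the best-tuned direct dynamics by a factor of at least order $|B|/\alpha$.

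## 5 Beyond log-concave responses

### 5.1 Hypocoercivity with a moving target

When $\kappa$ is large relative to $\alpha$, choosing $\pi=\varrho^\star$ in (6) no longer gives decay. Comparing $\varrho_t$ with $\widehat\varrho_{p_t}$ would require control of $\dot p_t$, which grows with the coupling. We instead average (6) over a short window and choose $\pi$ near the averaged law. Set

$$\Lambda=\gamma^2+\kappa+\alpha,\qquad T=\Lambda^{-1/2},\qquad\lambda_{\rm s}=\alpha\gamma/\Lambda.$$

The quantity $\lambda_{\rm s}$ has the form of the frozen-sampler rate in Anonymous (2026, Lemma 5). With $\chi(r)=30r^2(1-r)^2$, define

$$[f]_t=\int_0^1\chi(r)f_{t+Tr}\,dr,\qquad\mathrm{Cov}_t=[\langle p,m\rangle]_t-\langle[p]_t,[m]_t\rangle.$$

**Lemma 4** (Moving-target hypocoercivity)**.** *Let $p_t$ be any continuous path in a closed convex set on which $\nabla^2U_p\succeq-\kappa$ and $\widehat\varrho_p$ satisfies $\mathrm{LSI}(\alpha)$, with $\kappa\ge0$. Then the solution of (3) satisfies*

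$$[H+\langle q,n\rangle]_t\le\frac{C_0\Lambda}{\alpha}\big([I]_t+\mathrm{Cov}_t^-\big),\tag{7}$$

*where $\mathrm{Cov}^-=\max\{-\mathrm{Cov},0\}$ and $C_0$ is universal.*

The motion of the target enters only through the covariance.

### 5.2 Global convergence

For linear features, the equation of motion of the mean controls the covariance.

**Theorem 2** (Nonconvex games coupled through their means)**.** *Let $\Phi(z)=z$, $\mathcal C=\mathbb R^d$, $\omega=0$ and $\kappa=L_0$. Suppose every linear tilt $\widehat\varrho_p$ satisfies $\mathrm{LSI}(\alpha)$. There is a universal $C_1$ such that, for every $\gamma>0$ and $\theta\ge C_1/\lambda_{\rm s}$, Alg. 1 has a unique global solution and*

$$H_t\le C_1e^{-t/(2\theta)}H_0.\tag{8}$$

The hypothesis holds when $U_0$ is a bounded perturbation of a strongly convex function (Holley & Stroock, 1987). Thus multi-well games converge at rate $\lambda_{\rm s}/(2C_1)$ for every coupling matrix.

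For nonlinear features, the bounded damping term in (4) controls the covariance.

**Theorem 3** (Nonconvex games with bounded features)**.** *Let $|\Phi|\le1$, $\delta=1$ and $\omega=1$, and let $\mathcal C$ have diameter $\Delta<\infty$. Suppose that $\nabla^2U_p\succeq-\kappa$, with $\kappa\ge0$, and that $\widehat\varrho_p$ satisfies $\mathrm{LSI}(\alpha)$, for all $p\in\mathcal C+\mathbb B$. There is a universal $C_1$ such that, for every $\gamma>0$ and $\theta\ge C_1\ell\Delta/\lambda_{\rm s}$, Alg. 1 has a unique global solution and (8) holds.*

Lemma 4 and both theorems are proved in Sec. D.

**Remark 2.** Take $\mathcal C=\overline{\mathrm{conv}}\,\mathsf A(\mathcal M)+\mathbb B$, so that $\Delta\le4\ell$. Every potential in Thm. 3 is then within $2$ in supremum norm, and within $2b_2$ in Hessian norm, of the closed convex hull of the response potentials. The log-Sobolev bound of Anonymous (2026, Lemma 1) therefore applies up to a factor $e^4$. Relative entropy $\varepsilon$ is reached in time $O(\ell^2\lambda_{\rm s}^{-1}\log(2+H_0/\varepsilon))$. The bound for the anchored scheme is $O(\lambda_{\rm kin}^{-1}\varepsilon^{-1}\log(1/\varepsilon))$, where $\lambda_{\rm kin}$ is its frozen-sampler rate.

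## 6 Finite-particle and discrete-time implementation

Let $\Phi(z)=z$ and $\Psi(a,b)=a^\top Bb$. Then $\mathsf A$ is the skew-symmetric map $J(a,b)=(Bb,-B^\top a)$. Start $N$ independent particles from $\mu_0$, and let bars denote particle averages. On $[kh,(k+1)h]$, run

$$dZ^i_t=V^i_t\,dt,\qquad dV^i_t=\big(-\gamma V^i_t-\nabla U_0(Z^i_{kh})-J(\bar Z_t+\theta\bar V_t)\big)dt+\sqrt{2\gamma}\,d\mathcal B^i_t.\tag{9}$$

Each step is a linear SDE, so it can be simulated exactly with one gradient per particle. The coupling acts only on the averages, and one singular value decomposition of $B$ separates their modes.

**Theorem 4** (Finite-particle last-iterate convergence)**.** *Let $U_0$ be convex and let $\varrho^\star$ satisfy $\mathrm T(\alpha)$. Take $\gamma=\sqrt\alpha$, $\theta=2/\sqrt\alpha$ and $h\le\sqrt\alpha/(10L_0)$. The joint law $\mu^N_t$ of (9) satisfies, for all $t\ge0$,*

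$$\frac1ND_{\rm KL}\big(\mu_t^N\mid(\mu^\star)^{\otimes N}\big)\le4e^{-\sqrt\alpha\,t/16}H_0+192\Big(\frac{\|B\|_F^2}{\alpha^2N}+\frac{L_0^2h^2d}{\alpha}\Big).$$

The proof is in Sec. E. By superadditivity of relative entropy, the same bound holds for one particle. For small $\varepsilon$, relative entropy $\varepsilon$ is reached with $O(1+\|B\|_F^2/(\alpha^2\varepsilon))$ particles and

$$O\Big(\frac{L_0}{\alpha}\sqrt{\frac d\varepsilon}\,\log\Big(2+\frac{H_0}\varepsilon\Big)\Big)$$

steps. The coupling affects this step count only through the equilibrium quantities $\alpha$ and $H_0$.

## 7 Conclusion

Velocity feedback removes the friction–coupling threshold of underdamped descent–ascent and restores square-root acceleration for log-concave responses. Without log-concavity, it gives global exponential convergence with no restarts and no memory. Our results require a feature representation, and the projection (1) may be costly for a complicated set $\mathcal C$. We do not know whether the factor $\ell\Delta$ in Thm. 3 is necessary. Our particle bound covers only log-concave bilinear games.

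## Contents of the appendix

- Sec. A proves Lemmas 1 and 2 and establishes well-posedness.
- Sec. B proves the entropy and transport balances.
- Secs. C and D treat the log-concave and nonconvex cases.
- Sec. E analyzes the particle scheme.

## A Auxiliary results

### A.1 Proof of Lemma 1

Let $p=\mathsf A(m(\varrho))$, $n=m(\varrho)-m^\star$ and $D=D_{\rm KL}(\varrho\mid\varrho^\star)$. Convexity–concavity gives $\mathrm{NI}\le F_p(\varrho)-\inf_\pi F_p(\pi)$. By $\mathrm T(\alpha)$, every $\pi$ satisfies

$$|m(\pi)-m^\star|^2\le(2b_1^2/\alpha)D_{\rm KL}(\pi\mid\varrho^\star).$$

Young's inequality then gives $F_p(\pi)\ge-b_1^2|p-p^\star|^2/(2\alpha)$. Since $|p-p^\star|\le\ell|n|$,

$$\mathrm{NI}\le D+\ell|n|^2+\frac{b_1^2\ell^2}{2\alpha}|n|^2\le(1+\ell b_1^2/\alpha)^2D.\qquad\square$$

### A.2 Proof of Lemma 2

Let $h_{\mathcal C}$ be the support function of $\mathcal C$. Problem (1) is equivalent to $0\in\partial h_{\mathcal C}(e)+\beta e-\mathsf A(\zeta-e)$. The operator on the right is maximal monotone and $\beta$-strongly monotone in $e$, so it has a unique zero. If $\mathsf A(\zeta)\in\mathcal C$, that zero is $e=0$.

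Taking $p'=p^\star$ in (1) and using monotonicity gives $\beta|e|\le|\mathsf A(\zeta)-p^\star|$. For two inputs $\zeta_1,\zeta_2$, the inequality $\langle p_1-p_2,e_1-e_2\rangle\ge0$ gives

$$\beta_1|e_1-e_2|\le\ell|\zeta_1-\zeta_2|+|\beta_1-\beta_2||e_2|.$$

Hence $e$ and $\mathsf P$ are Lipschitz on bounded sets.

Since $p^\star+\delta\mathbb B\subseteq\mathcal C$, (1) implies $\langle p-p^\star,e\rangle\ge\delta|e|$. Therefore

$$\begin{aligned}\langle p-p^\star,\zeta-m^\star\rangle&=\langle p-p^\star,e\rangle+\langle\mathsf A(\zeta-e)-\mathsf A(m^\star)-\beta e,\ \zeta-e-m^\star\rangle\\&\ge\delta|e|-\beta|e||\zeta-m^\star|\ \ge\ 0.\qquad\square\end{aligned}$$

### A.3 Elementary bounds and well-posedness

Gaussian laws maximize entropy at a given covariance. Thus a law on $\mathbb R^k$ with mean $u$ and covariance $\Sigma$ satisfies

$$|u|^2\le|u|^2+\operatorname{tr}\Sigma-k-\log\det\Sigma\le2D_{\rm KL}(\cdot\mid g).\tag{10}$$

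Applying (10) and the Gaussian log-Sobolev inequality conditionally on $Z_t$ gives

$$\mathbb E\big|\mathbb E[V_t\mid Z_t]\big|^2\le2H_t^v\le I_t.\tag{11}$$

The law $\varrho_t$ solves the continuity equation with velocity $\mathbb E[V_t\mid Z_t]$. Its $W_2$-speed is therefore at most $\sqrt{2H^v_t}$ (Ambrosio et al., 2008, Thm. 8.3.1). In particular,

$$|\dot w|\le2\sqrt{wH^v}\le\gamma w+H^v/\gamma\quad\text{almost everywhere.}\tag{12}$$

For a prescribed bounded continuous path $p$, (3) has Lipschitz coefficients. Drive two such equations with the same noise and initial state. Grönwall's inequality bounds their difference, surely, by a constant times $\int_0^t|p_s-p_s'|\,ds$ on bounded time intervals. The same form of bound follows for $m$ and $\dot m$.

By Lemma 2, Picard iteration on $p$ gives a unique maximal solution of (3)–(4), which extends as long as $m$ and $\dot m$ stay bounded. Under $\mathrm T(\alpha)$, we have $|n|^2\le2b_1^2H/\alpha$ and $|\dot m|^2\le2b_1^2H$. The entropy bounds below therefore give global existence.

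## B Proof of Lemma 3

We allow a random force, as needed in Sec. E.

**Lemma 5.** *Let $U\in C^2(\mathbb R^k)$ have bounded Hessian. Let $\varrho^\star\propto e^{-U}$ lie in $\mathcal P_2$, and put $\mu^\star=\varrho^\star\otimes g$. Suppose*

$$dZ=V\,dt,\qquad dV=(-\gamma V-\nabla U(Z)+f_t)\,dt+\sqrt{2\gamma}\,d\mathcal B,$$

*where $f$ is progressively measurable, $H_0<\infty$, and all moments of $(Z_t,V_t,f_t)$ are locally bounded in $t$.*

*(a) The function $H$ is locally absolutely continuous, $I$ is locally integrable, and*

$$\dot H=-\gamma I+\mathbb E[f\cdot\mathsf s],\qquad\mathsf s_t=\nabla_v\log(\mu_t/\mu^\star)(Z_t,V_t).$$

*(b) Let $\pi,w$ be as in Lemma 3, and let $\mathsf T_t$ be the optimal map from $\varrho_t$ to $\pi$. In the sense of distributions,*

$$\ddot w+\gamma\dot w\le2H^v+\mathrm{Ent}(\pi)-\mathrm{Ent}(\varrho)+\mathbb E\big[(Z-\mathsf T(Z))\cdot(f-\nabla U(Z))\big].$$

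*Proof of (a).* Girsanov's entropy bound gives $H_t\le H_0+\frac1{4\gamma}\int_0^t\mathbb E|f|^2$. Hence $\mathrm{Ent}(\mu_t)$ is locally bounded.

Put $\Xi=(Z,V)$ and $\Xi^\epsilon=\Xi+\epsilon G$, where $G$ is an independent standard Gaussian. Let $\mu^\epsilon$ be the law of $\Xi^\epsilon$, and set $\mathsf s^\epsilon=\nabla_v\log\mu^\epsilon(\Xi^\epsilon)$. The Fisher information of $\mu^\epsilon$ is at most $2k/\epsilon^2$. So $\mu^\epsilon$ solves a continuity equation with square-integrable velocity, and the chain rule for entropy applies (Ambrosio et al., 2008, Secs. 10.1 and 10.4).

The field $\mathbf b(z,v)=(v,-\gamma v-\nabla U(z))$ is Lipschitz and has divergence $-\gamma k$. Consequently,

$$\frac d{dt}\mathrm{Ent}(\mu^\epsilon)=\gamma k-\gamma\mathbb E|\mathsf s^\epsilon|^2+\mathbb E[f\cdot\mathsf s^\epsilon]+R^\epsilon,\tag{13}$$

where $R^\epsilon=\mathbb E[(\mathbf b(\Xi)-\mathbf b(\Xi^\epsilon))\cdot\nabla\log\mu^\epsilon(\Xi^\epsilon)]$. This remainder satisfies $|R^\epsilon|^2\le2k\,\mathrm{Lip}(\mathbf b)^2\epsilon^2\mathrm{FI}(\mu^\epsilon)$. By de Bruijn's identity,

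$$\int_0^1\int_0^t\epsilon^2\mathrm{FI}(\mu_r^\epsilon)\,dr\,\frac{d\epsilon}\epsilon=\int_0^t\big(\mathrm{Ent}(\mu_r)-\mathrm{Ent}(\mu_r^1)\big)dr<\infty.$$

Thus $\int_0^t|R^\epsilon|\to0$ along a sequence $\epsilon\to0$.

Integrating (13) and using Young's inequality bounds $\int_0^t\mathbb E|\mathsf s^\epsilon|^2$ uniformly. By lower semicontinuity of Fisher information, $\mathsf s^0=\nabla_v\log\mu(\Xi)$ exists and is square-integrable in time and probability. Moreover, $\mathsf s^\epsilon=\mathbb E[\mathsf s^0\mid\Xi^\epsilon]\to\mathsf s^0$ in $L^2$, as one sees by approximating $\nabla_v\log\mu$ with bounded Lipschitz functions.

We may now pass to the limit in the integrated form of (13). Add Itô's identity

$$\frac d{dt}\mathbb E\big[U(Z)+\tfrac12|V|^2\big]=\gamma k-\gamma\mathbb E|V|^2+\mathbb E[f\cdot V].$$

Since $\mathsf s=\mathsf s^0+V$ and $\mathbb E[\mathsf s^0\cdot V]=-k$, this proves (a).

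*Proof of (b).* Now smooth only the position. Let $Z^\epsilon=Z+\epsilon G$, with density $\varrho^\epsilon$. Let $u$ and $\Sigma$ be the conditional mean and covariance of $V$ given $Z^\epsilon$, and let $\bar f=\mathbb E[f-\nabla U(Z)\mid Z^\epsilon]$. The fields $\varrho^\epsilon,u,\Sigma$ are smooth in space and locally Lipschitz in time. Itô's formula gives

$$\partial_t\varrho^\epsilon+\nabla\!\cdot(\varrho^\epsilon u)=0,\qquad a:=\partial_tu+(u\cdot\nabla)u=\bar f-\gamma u-\frac{\nabla\!\cdot(\varrho^\epsilon\Sigma)}{\varrho^\epsilon}.$$

Differentiating the Gaussian kernel shows that the last fraction equals $-\epsilon^{-1}\mathbb E[(V-u)((V-u)\cdot G)\mid Z^\epsilon]$. Hence $a$ is bounded in $L^2(\varrho^\epsilon_t)$, locally in time.

Let $Y_t\sim\varrho_t^\epsilon$ follow the flow of $u$ (Ambrosio et al., 2008, Prop. 8.1.8), so that $\ddot Y=a(Y)$. The function $w^\epsilon=\frac12W_2^2(\varrho^\epsilon,\pi)$ is the infimum of $\frac12\mathbb E|Y_t-Y'|^2$ over $Y'\sim\pi$. These functions of $t$ have second derivatives that are locally bounded, uniformly in $Y'$. Therefore $w^\epsilon$ is locally semiconcave.

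At time $t$, the infimum is attained by $Y'=\mathsf T^\epsilon_t(Y_t)$, where $\mathsf T_t^\epsilon$ is the optimal map. Put $\xi=\mathrm{id}-\mathsf T^\epsilon$. Comparing second-order expansions gives, for almost every $t$,

$$\dot w^\epsilon=\int\xi\cdot u\,d\varrho^\epsilon,\qquad\ddot w^\epsilon\le\int(|u|^2+\xi\cdot a)\,d\varrho^\epsilon.$$

The singular part of $\ddot w^\epsilon$ is nonpositive, so the inequality also holds in distributions.

The map $\mathsf T^\epsilon$ is the gradient of a convex function. Its distributional Jacobian dominates its almost-everywhere Jacobian $M\succeq0$. Integrating by parts with a cutoff, and using $\Sigma\succeq0$, we obtain

$$-\int\xi\cdot\nabla\!\cdot(\varrho^\epsilon\Sigma)\le\int\operatorname{tr}(\Sigma-\Sigma M)\,d\varrho^\epsilon\le\int\big(\operatorname{tr}\Sigma-k-\log\det\Sigma-\log\det M\big)d\varrho^\epsilon.$$

The cutoff error vanishes because $|\xi|\operatorname{tr}\Sigma\in L^1(\varrho^\epsilon)$. The second inequality uses $\operatorname{tr}(\Sigma M)\ge k+\log\det(\Sigma M)$.

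The Monge–Ampère identity $\varrho^\epsilon=\pi(\mathsf T^\epsilon)\det M$ holds almost everywhere (McCann, 1997). It gives $-\int\log\det M\,d\varrho^\epsilon=\mathrm{Ent}(\pi)-\mathrm{Ent}(\varrho^\epsilon)$. By (10) and convexity of relative entropy,

$$\int\big(|u|^2+\operatorname{tr}\Sigma-k-\log\det\Sigma\big)d\varrho^\epsilon\le2\,\mathbb E D_{\rm KL}(\mathrm{Law}(V\mid Z^\epsilon)\mid g)\le2H^v.$$

This proves (b) with $w^\epsilon,\varrho^\epsilon$ and $\xi(Z^\epsilon)$ in place of $w,\varrho$ and $Z-\mathsf T(Z)$.

As $\epsilon\to0$, we have $w^\epsilon\to w$ locally uniformly and $\mathrm{Ent}(\varrho^\epsilon)\uparrow\mathrm{Ent}(\varrho)$. By uniqueness and stability of optimal plans, the law of $(Z,\mathsf T^\epsilon(Z^\epsilon))$ converges in $W_2$ to that of $(Z,\mathsf T(Z))$. Approximating $\mathsf T$ in $L^2(\varrho)$ by Lipschitz maps then gives $\mathsf T^\epsilon(Z^\epsilon)\to\mathsf T(Z)$ in $L^2$. Dominated convergence in time completes the proof. $\square$

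*Proof of Lemma 3.* Apply Lemma 5 with $U=U_{p^\star}$ and $f=-D\Phi(Z)^*q$. This force does not depend on $V$, so $\mathbb E[f\cdot\mathsf s]=\mathbb E[f\cdot V]=-\langle q,\dot m\rangle$. This is (5). For (6), use semiconvexity in the form

$$-(z-\mathsf Tz)\cdot\nabla U_p(z)\le U_p(\mathsf Tz)-U_p(z)+\tfrac\kappa2|z-\mathsf Tz|^2.\qquad\square$$

## C Proofs for log-concave responses

### C.1 Proof of Thm. 1

If the responses are log-concave, then $U_p$ is convex for every $p\in\overline{\mathrm{conv}}\,\mathsf A(\mathcal M)$. Adding $\delta\mathbb B$ with $\delta b_2\le\alpha/2$ gives a suitable set $\mathcal C$.

Take $\pi=\varrho^\star$ and define $\mathcal E=\theta H+\dot w+\gamma w$. By $\mathrm T(\alpha)$, we have $w\le H^z/\alpha$. Together with (12), this gives

$$(\theta-1/\gamma)H\le\mathcal E\le(\theta+1/\gamma)H^v+(\theta+2\gamma/\alpha)H^z.\tag{14}$$

We have $F_p(\varrho^\star)=0$ and $F_p(\varrho)=H^z+\langle q,n\rangle$. Lemma 3 and (11) therefore yield

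$$\dot{\mathcal E}\le-2(\theta\gamma-1)H^v-(1-\kappa/\alpha)H^z-\langle q,n+\theta\dot m\rangle.\tag{15}$$

Here $\kappa=\alpha/2$, and $\langle q,n+\theta\dot m\rangle\ge0$ by (2). Thus $\dot{\mathcal E}\le-\lambda\mathcal E$ in distributions, and $\mathcal E_t\le e^{-\lambda(t-s)}\mathcal E_s$ for almost all $s<t$. Apply (14) and let $s\downarrow0$. Continuity of $H$ extends the bound to every $t$. $\square$

### C.2 Proof of Prop. 1

The complex mean $\zeta=\mathbb EX+\mathrm i\,\mathbb EY$ solves

$$\ddot\zeta+(\gamma-\mathrm i\theta B)\dot\zeta+(\alpha-\mathrm iB)\zeta=0.$$

By the Hurwitz criterion, $s^2+(a_1+\mathrm ic_1)s+a_0+\mathrm ic_0$ has both roots in the open left half-plane exactly when $a_1>0$ and $a_1^2a_0+a_1c_1c_0>c_0^2$. This gives the threshold.

Since $H\ge\alpha|\zeta|^2/2$, entropy decay at rate $\lambda$ forces both roots to have real part at most $-\lambda/2$. For $B=0$ their product is $\alpha$, so $\lambda\le2\sqrt\alpha$.

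For $\theta=0$, shift the roots by any $0<r<\lambda/2$. The criterion gives $\gamma>2r$ and $(\gamma-2r)^2(\alpha-\gamma r+r^2)>B^2$. Hence $\gamma r<2\alpha$ and $\gamma\sqrt\alpha>|B|$, so $r|B|<2\alpha^{3/2}$. $\square$

## D Proofs beyond log-concavity

Fix a window $[t,t+T]$ and drop the subscript $t$. Write $\overline f$ for the uniform average over the window, and $\chi_T(s)=T^{-1}\chi((s-t)/T)$. Note that $\chi\le2$ and $\gamma T\le1$.

### D.1 Proof of Lemma 4

Let $D_s=\big|\int_{t+T/2}^s\sqrt{I_r}\,dr\big|$. Apply Hardy's inequality $\int_0^{1/2}(\int_r^{1/2}f)^2dr\le4\int_0^{1/2}r^2f^2dr$ on each half of the window. This gives

$$[D^2]\le2\overline{D^2}\le CT^2[I].\tag{16}$$

By Sec. A.3, $W_2(\varrho_s,\varrho_{s'})\le D_s+D_{s'}$. Convexity of $W_2^2$ under mixtures gives $W_2^2(\varrho_s,[\varrho])\le2D_s^2+2[D^2]$. Hence, for every comparator $\pi$,

$$\overline w\le W_2^2([\varrho],\pi)+CT^2[I].$$

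Test (6) against $\chi_T$. This is allowed by approximation, because $\chi$ and $\chi'$ vanish at both endpoints. We have $|\chi_T''|+\gamma|\chi_T'|+\kappa\chi_T\le C\Lambda/T$, and $F_p(\pi)$ is affine in $p$. Thus, for a universal $C_2\ge1$,

$$[F_p(\varrho)]\le F_{[p]}(\pi)+C_2\Lambda W_2^2([\varrho],\pi)+C[I].\tag{17}$$

By convexity of the coefficient set, $\widehat\varrho=\widehat\varrho_{[p]}$ satisfies $\mathrm{LSI}(\alpha)$. Let $\pi$ be the result of running the overdamped Langevin flow with target $\widehat\varrho$, from $[\varrho]$, for time $s=1/(2C_2\Lambda)$. Let $K_0$ and $K_s$ be its initial and final entropies relative to $\widehat\varrho$. The entropy dissipation and speed estimates for this flow (Otto & Villani, 2000) give

$$K_s\le e^{-2\alpha s}K_0,\qquad W_2^2([\varrho],\pi)\le s(K_0-K_s).$$

Therefore

$$K_s+C_2\Lambda W_2^2([\varrho],\pi)\le(1-\epsilon)K_0,\qquad\epsilon:=\tfrac12\big(1-e^{-\alpha/(C_2\Lambda)}\big)\ge\frac{\alpha}{4C_2\Lambda}.$$

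Now $F_{[p]}=D_{\rm KL}(\cdot\mid\widehat\varrho)-D_{\rm KL}(\varrho^\star\mid\widehat\varrho)$, and the subtracted constant is nonnegative. So (17) implies

$$[F_p(\varrho)]\le(1-\epsilon)F_{[p]}([\varrho])+C[I].$$

Convexity of relative entropy gives $F_{[p]}([\varrho])\le[F_p(\varrho)]-\mathrm{Cov}$. Rearranging,

$$\epsilon\,[H^z+\langle q,n\rangle]\le\mathrm{Cov}^-+C[I].$$

Dividing by $\epsilon$ and adding $[H^v]\le[I]/2$ proves (7). $\square$

### D.2 A convergence criterion

**Lemma 6.** *In the setting of Lemma 4, let $p^\star$ belong to the coefficient set and let $\theta\ge2/\lambda_{\rm s}$. Suppose there are a $C^1$ function $0\le S\le H$ and a continuous function $Q\ge0$ such that*

$$\langle q,n+\theta\dot m\rangle\ge\theta\dot S+Q,\tag{18}$$

$$\frac{C_0\Lambda}\alpha\big([I]+\mathrm{Cov}^-\big)\le\theta\gamma[I]+[Q]\quad\text{on every window.}\tag{19}$$

*Then $H_t\le Ce^{-t/(2\theta)}H_0$.*

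*Proof.* We first bound the growth of $H$ over one window. The condition on $\theta$ gives $\theta\ge2/\gamma$, $\theta\ge2\gamma/\alpha$ and $\kappa/\alpha\le\theta\gamma/2$. Inequalities (14) and (15) use only $\mathrm T(\alpha)$ and Lemma 3, so they apply here. With $\mathcal E'=\mathcal E+\theta S$, they and (18) give

$$\tfrac\theta2H\le\mathcal E'\le3\theta H,\qquad\dot{\mathcal E}'\le\frac\kappa\alpha H\le\gamma\mathcal E'.$$

This excludes blow-up. It also shows that

$$H_{s'}\le6e\,H_s\qquad\text{for }s\le s'\le s+T.\tag{20}$$

Next, (5) and (18) give $\theta\frac d{dt}(H+S)\le-\theta\gamma I-Q+\langle q,n\rangle$. Average over the window and apply (7) and (19):

$$\theta\frac d{dt}[H+S]_t\le-[H]_t\le-\tfrac12[H+S]_t.$$

Hence $[H]_t\le2e^{-t/(2\theta)}[H]_0$. By (20), $[H]_0\le6eH_0$ and $H_{t+T}\le6e[H]_t$. Since $T\le\theta$, the claim follows for times at least $T$. Earlier times are covered by (20). $\square$

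### D.3 Proof of Thm. 2

By (2), condition (18) holds with $S=Q=0$. Put $G_s=\mathbb E\nabla U_0(Z_s)$ and $\widetilde m=m-[m]$. Taking expectations in (3) gives $p=-\ddot m-\gamma\dot m-G$. Integrating by parts and using $[\widetilde m]=0$,

$$\mathrm{Cov}=[|\dot m|^2]+\int\chi_T'\langle\dot m,\widetilde m\rangle\,ds-\gamma[\langle\dot m,\widetilde m\rangle]-[\langle G-G_{t+T/2},\widetilde m\rangle].$$

We have $|\dot m|^2\le I$, $|\widetilde m|\le D+[D]$ and $|G-G_{t+T/2}|\le L_0D$. Also $(\chi_T')^2/\chi_T\le120/T^3$. By Cauchy–Schwarz and (16), the last three terms are bounded in absolute value by

$$C(1+\gamma T+L_0T^2)[I]\le C[I].$$

Thus $\mathrm{Cov}^-\le C[I]$, and (19) holds for $\theta\ge C_1/\lambda_{\rm s}$. Lemma 6 completes the proof. $\square$

### D.4 Proof of Thm. 3

Put

$$c=\mathrm{sat}(\theta\dot m/4),\qquad S=\tfrac18|n|^2,\qquad Q=\tfrac\theta2|c||\dot m|.$$

Since $|\Phi|\le1$, we have $|n|\le2$, and Pinsker's inequality gives $S\le H/4$. By (2),

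$$\langle q,n+\theta\dot m\rangle\ge\langle c,n+\theta\dot m\rangle=\theta\dot S+2Q-\langle\theta\dot m/4-c,\ n\rangle.$$

The last inner product vanishes unless $|c|=1$. In that case it is at most $\theta|\dot m|/2=Q$. This proves (18).

To bound the covariance, write $p=\mathsf A(m)+r$. We claim that

$$|r|\le6\ell\Delta|c|.\tag{21}$$

If $\ell\theta|\dot m|\le1$, then $\mathsf A(m+\theta\dot m)\in\mathcal C$ and $c=\theta\dot m/4$. Lemma 2 then gives $|r|\le(4\ell+1)|c|$. Otherwise, $|c|\ge1/(4\ell)$ and $|r|\le\Delta+1$. Since $\Delta\ge2$, both cases give (21).

By monotonicity, $\mathsf A(m)$ contributes a nonnegative amount to $\mathrm{Cov}$, namely

$$\tfrac12\iint\chi_T(s)\chi_T(s')\langle\mathsf A(m_s)-\mathsf A(m_{s'}),m_s-m_{s'}\rangle\,ds\,ds'.$$

Hence

$$\mathrm{Cov}^-\le6\ell\Delta\iint\chi_T(s)\chi_T(s')\int_{s\wedge s'}^{s\vee s'}|c_s||\dot m_u|\,du\,ds\,ds'.$$

Because $|c|$ is a nondecreasing function of $|\dot m|$, we have $|c_s||\dot m_u|\le|c_s||\dot m_s|+|c_u||\dot m_u|$. Because $\chi$ is unimodal, $\chi_T(s)\chi_T(s')\le(2/T)\chi_T(u)$ for $u$ between $s$ and $s'$. The triple integral is therefore at most $3T[|c||\dot m|]$, and

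$$\mathrm{Cov}^-\le\frac{36\ell\Delta T}{\theta}[Q].$$

Since $\Lambda T/\alpha\le1/\lambda_{\rm s}$, condition (19) holds for $\theta\ge36C_0\ell\Delta/\lambda_{\rm s}$. The path $p_t$ stays in the closed convex set $\mathcal C+\mathbb B$, so Lemma 6 applies. $\square$

## E Proof of Thm. 4

Apply Lemma 5 on $\mathbb R^{Nd}$ with $U=\sum_iU_{p^\star}(z^i)$ and $\pi=(\varrho^\star)^{\otimes N}$. Divide $H,H^z,H^v,I$ and $w$ by $N$, keeping the same names. Since $\mathrm T(\alpha)$ tensorizes, (14) gives $H\le\gamma\mathcal E\le4H$.

The force is $f^i=-q+e^i$, where now

$$q=J(\bar Z-m^\star+\theta\bar V),\qquad e^i_t=\nabla U_0(Z_t^i)-\nabla U_0(Z^i_{kh}).$$

Let $a_t^2=N^{-1}\sum_i\mathbb E|e_t^i|^2$. Since $\operatorname{tr}J=0$, the interaction has zero divergence in the velocities. Integration by parts in Lemma 5(a) gives

$$\dot H\le-\gamma I-\mathbb E\langle q,\bar V\rangle+a\sqrt I.$$

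Let $(Y^i)_i=\mathsf T((Z^i)_i)$. These variables are independent with law $\varrho^\star$. Lemma 5(b) and convexity of $U$ give

$$\ddot w+\gamma\dot w\le2H^v-H^z-\mathbb E\langle q,\bar Z-\bar Y\rangle+a\sqrt{2w}.$$

By skew-symmetry,

$$\langle q,\bar Z-\bar Y+\theta\bar V\rangle=\langle J(\bar Y-m^\star),\ \bar Z-\bar Y+\theta\bar V\rangle.$$

The covariance bound from $\mathrm T(\alpha)$ gives $\mathbb E|J(\bar Y-m^\star)|^2\le\eta^2$, where $\eta^2:=2\|B\|_F^2/(\alpha N)$. Since $\bar Y$ is a function of the positions, we may replace $\bar V$ by its conditional mean inside the expectation and use (11). With $\theta\gamma=2$, we obtain

$$\dot{\mathcal E}\le-I-H^z+\frac{a+\eta}{\sqrt\alpha}\big(\sqrt{2H^z}+2\sqrt I\big)\le-\frac H2+\frac{6(a^2+\eta^2)}\alpha.$$

For $\lambda=\gamma/16$, it follows that

$$\frac d{dt}\big(e^{\lambda t}\mathcal E\big)\le e^{\lambda t}\Big(-\frac H4+\frac{6(a^2+\eta^2)}\alpha\Big).\tag{22}$$

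The Gaussian Talagrand inequality gives $N^{-1}\sum_i\mathbb E|V^i|^2\le2d+4H$. Hence

$$a_t^2\le L_0^2h\int_{(t-h)_+}^t(2d+4H_s)\,ds.$$

Insert this bound in (22) and integrate. By Fubini's theorem, the delayed entropy terms contribute at most

$$\frac{24L_0^2h^2}{\alpha}\,e^{\lambda h}\int_0^te^{\lambda s}H_s\,ds.$$

The covariance of $\varrho^\star$ is at least $L_0^{-1}$ by the Cramér–Rao inequality, so $\alpha\le L_0$ and $\lambda h\le1/160$. The coefficient above is then at most $0.24\,e^{1/160}<1/4$, and the term $-H/4$ in (22) absorbs this contribution. Using $H\le\gamma\mathcal E\le4H$ and continuity of $H$, we conclude that

$$H_t\le4e^{-\lambda t}H_0+\frac{16}\alpha\big(12L_0^2h^2d+6\eta^2\big),$$

which is the stated bound. $\square$
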